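\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}

\newcommand{\down}{{\downarrow}}
\newcommand{\GML}{\textup{GML}}
\newcommand{\depth}{\textup{depth}}
\newcommand{\col}{\textup{col}}
\newcommand{\agree}{\textup{agree}}

\title{Separation by Hierarchical Node Individualization\\ is PSPACE-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hierarchical Ego Graph Neural Networks (HE-GNNs) nest node individualization to a depth $d$. They need far less memory than higher-order GNNs, but their running time is exponential in $d$. We determine the complexity of their separating power. It is PSPACE-complete to decide whether HE-GNNs of a given depth separate two given graphs, and also whether they identify one given graph. The least sufficient depth is PSPACE-hard to approximate within an additive term $n^{\varepsilon}$, even on connected graphs of bounded degree that are identified by the two-dimensional Weisfeiler-Leman algorithm. The same reduction proves PSPACE-completeness for three problems of finite model theory: equivalence in counting logic of a given quantifier rank, homomorphism indistinguishability over graphs of a given tree-depth, and definability of a graph by a first-order sentence of a given rank. The main tool is a polynomial-size composition of parity systems under which query depth is exactly additive.
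\end{abstract}

\section{Introduction}

Message-passing graph neural networks (GNNs) separate the same nodes as color refinement and graded modal logic~\cite{barcelo,morris,xu}. Higher-order GNNs go further by following the Weisfeiler-Leman (WL) hierarchy, and store an embedding for every $k$-tuple of nodes. Soeteman and ten Cate~\cite{source} introduced a different hierarchy. A HE-GNN of depth $d$ marks each node in turn, runs a HE-GNN of depth $d-1$ on the marked graph, and passes the results to an ordinary GNN. A depth-first evaluation stores only $(d+1)n$ embeddings, but it visits $n^d$ marked graphs. They ask how optimizations from isomorphism testing, such as cell selection and pruning, can be adapted to this setting, and how these affect expressive power.

The answer depends on whether the cost comes from the implementation or from the separating power itself. For the WL hierarchy this was settled recently: equivalence and identification are EXPTIME-complete when the dimension is part of the input~\cite{oai-equiv,oai-ident}. We settle it for hierarchical individualization. We prove the following:
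\begin{itemize}
\item Separation and identification by HE-GNNs of a given depth are PSPACE-complete. The hardness survives an additive error of $n^\varepsilon$ in the depth (Theorem~\ref{thm:main}). Hence, unless $\mathrm{P}=\mathrm{PSPACE}$, no pruning that preserves separating power makes the comparison of two graphs polynomial. Under the Exponential Time Hypothesis it cannot even achieve time $f(d)\,n^{o(d)}$ (Theorem~\ref{thm:eth}).
\item The same reduction covers every notion of equivalence between first-order logic of rank $d$ and HE-GNNs of depth $d$. In particular, equivalence in counting logic of a given rank is PSPACE-complete. So is deciding whether a graph has a first-order definition of a given rank, with or without counting (Corollary~\ref{cor:logic}).
\item Any number of parity systems can be combined, in polynomial time, into one whose query depth is the sum of their depths plus a known offset (Theorem~\ref{thm:sum}). We use this first to force an order on the individualizations, and then to amplify the gap.
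\end{itemize}

\paragraph{Related work}
The closest earlier result is due to Pezzoli~\cite{pezzoli}. She proved that deciding the winner of the Ehrenfeucht-Fra\"iss\'e game with a given number of rounds is PSPACE-complete, for structures with a binary and a ternary relation. That game has no counting, and the theorem concerns pairs of structures. To our knowledge PSPACE-hardness was known neither for counting logic nor for the logical depth of a single graph, a parameter surveyed in~\cite{pv}.

More is known when the resource is the number of variables. Equivalence is P-complete for each fixed number of at least two variables~\cite{grohe99}. When the number is part of the input, coNP-hardness~\cite{lrs,seppelt} preceded the EXPTIME-completeness mentioned above, and lower bounds $n^{\Omega(k)}$ under a form of the Exponential Time Hypothesis appear in~\cite{oai-lifts}. The EXPTIME lower bounds allow variables to be reused without limit, so they do not apply to nesting depth. Ra{\ss}mann, Schindling and Schweitzer~\cite{rss} showed that variables which cannot be reused are cheap in terms of space. Arvind et al.~\cite{arvind} proved W[P]-hardness for choosing a single set of nodes to individualize.

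Our graphs are a variant of those of Cai, F\"urer and Immerman~\cite{cfi}, combined with XOR substitution (see~\cite{bsn}). Games on parity systems were used for lower bounds on quantifier rank in~\cite{bn,gln}. Those bounds are asymptotic, whereas our reduction needs exact values. Encoding quantified formulas with a budget that leaves no spare move goes back to pebbling~\cite{glt,chan}. Chan et al.~\cite{clnv} amplified pebbling gaps by products that add the costs of two instances. Their products multiply the sizes, and give an additive constant. We avoid this blow-up by sharing copies along a Nisan-Wigderson design~\cite{nw}.

\section{Background and notation}

\paragraph{Graphs}
Graphs are finite, simple and undirected, and nodes may carry binary features. The graphs produced by our reductions have no features. A \emph{pointed graph} is a graph with a distinguished node. We write $G^v$ for $G$ with a new feature that holds only at $v$.

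\paragraph{Hierarchical Ego GNNs}
A GNN has finitely many layers. Each layer updates the embedding of a node as a function of that embedding and the multiset of embeddings of its neighbors. A HE-GNN of depth $0$ is a GNN. A HE-GNN of depth $d>0$ is a pair $(\mathcal B,\mathcal C)$, with $\mathcal B$ of depth $d-1$ and $\mathcal C$ a GNN. It appends to the embedding of each node $v$ the output of $\mathcal B$ at $v$ in $G^v$, and then runs $\mathcal C$. In a HES-GNN of radius $r$, each call to $\mathcal B$ is restricted to the subgraph induced by the nodes within distance $r$ of $v$. Thresholding the output gives a node classifier.

Following~\cite{source}, we write $(G,v)\equiv_d(H,v')$ if all HE-GNN classifiers of depth $d$ agree on the two pointed graphs. We write $G\equiv_d H$ if each such classifier has the same multiset of outputs on $G$ and on $H$. Depth $d$ \emph{identifies} $G$ if $G\equiv_d H$ implies $G\cong H$.

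\paragraph{Logics}
Graded hybrid logic has the grammar
\[
\phi::=\top\mid p\mid x\mid\neg\phi\mid\phi\wedge\phi\mid\Diamond^{\geq k}\phi\mid\down x.\phi .
\]
Here $\Diamond^{\geq k}\phi$ says that at least $k$ neighbors satisfy $\phi$, the binder $\down x$ gives the name $x$ to the current node, and $x$ holds only at the node so named. The sentences in which binders are nested at most $d$ deep form $\GML(\down^d)$.

\begin{theorem}[{\cite[Theorem 3.4 and its proof]{source}}]\label{thm:source}
$(G,v)\equiv_d(H,v')$ holds if and only if the two pointed graphs satisfy the same $\GML(\down^d)$-sentences. Each such sentence is computed by a HE-GNN classifier of depth $d$.
\end{theorem}

FO is first-order logic. Counting logic $\mathsf C$ adds the quantifiers $\exists^{\geq k}$. Its three-variable fragment $\mathsf C^3$ separates the same graphs as $2$-WL~\cite{cfi}. The \emph{rank} of a formula is its quantifier nesting depth.

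Let $\Diamond_{\leq n}\phi$ abbreviate the hybrid formula saying that $\phi$ holds at some node within distance $n$. Replace $\exists x$ by $\Diamond_{\leq n}\down x$, equality by $\Diamond_{\leq n}(x\wedge y)$, and adjacency by $\Diamond_{\leq n}(x\wedge\Diamond^{\geq1}y)$. This \emph{local translation} turns an FO-sentence of rank $d$ into a $\GML(\down^d)$-sentence. On graphs with at most $n$ nodes, the result holds at a node exactly when its connected component satisfies the original sentence.

\paragraph{Decision problems}
\textsc{Separation} asks, given $G$, $H$ and $d$, whether $G\not\equiv_d H$. \textsc{Node Separation} asks the same for pointed graphs. \textsc{Identification} asks, given $G$ and $d$, whether depth $d$ identifies $G$. The number $d$ is always given in unary.

\begin{proposition}\label{prop:member}
The three problems are in PSPACE. So are their analogues for HES-GNNs of a fixed radius, and for FO and $\mathsf C$ of rank $d$.
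\end{proposition}

The proofs omitted from the main text are in the appendix.

\section{Parity systems and their depth}

In this section we introduce the query game behind our reduction, and show that its cost can be added exactly.

\paragraph{Parity systems}
A \emph{system} $\Gamma$ consists of finitely many variables over $\mathbb F_2$, one of which is the \emph{root}, and a finite family of \emph{constraints}. A constraint is a nonempty set of variables whose sum is required to be $0$. The \emph{arity} is the largest size of a constraint. We impose two conditions on all systems:
\begin{enumerate}
\item The hypergraph formed by the constraints is connected.
\item The variables are linearly ordered, and each variable is the first variable of a designated constraint, called its \emph{definition}.
\end{enumerate}
Constraints that are not definitions are \emph{extra}. A system without extra constraints is a \emph{circuit}. By backward induction, the definitions force every variable to be $0$.

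\paragraph{The query game}
Initially the root has value $1$, and no other variable has a value. In each round Spoiler queries a constraint, and Duplicator gives values to its unassigned variables. Values never change. A constraint is \emph{violated} if all its variables are assigned and their sum is $1$. Spoiler wins as soon as some constraint, queried or not, is violated. Let $\depth(\Gamma)$ be the least number of rounds in which he can force a win. It is at most the number of constraints.

\begin{example}\label{ex:tree}
Let $B_0$ have one variable $o$ and the constraint $\{o\}$. Let $B_j$ consist of two copies of $B_{j-1}$ with roots $o_1,o_2$, a new root $o$, and the constraint $\{o,o_1,o_2\}$. Then $\depth(B_j)=j$. Spoiler follows the value $1$ down to a leaf. Duplicator, on seeing the first query, gives value $1$ to the root of a copy that does not contain it. She plays optimally in that copy and answers $0$ throughout the other.
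\end{example}

The system $B_j$ has exponential size. A path of equalities is small, but binary search solves it in logarithmically many rounds. The next theorem gives exact costs together with polynomial size.

\begin{theorem}\label{thm:sum}
Let $\Gamma_1,\dots,\Gamma_g$ be systems of arity at most $a$, with at most $S$ constraints each. Let $h$ satisfy $4^h\geq16g(S+h)$. In time polynomial in $4^h$ one can construct a system $\Gamma$ of arity at most $\max(a+1,5)$ with
\[
\depth(\Gamma)=\sum_{i=1}^g\depth(\Gamma_i)+(g-1)h .
\]
The extra constraints of $\Gamma$ are those inherited from copies of the $\Gamma_i$. The copies of $\Gamma_g$ occur unchanged and keep their definitions.
\end{theorem}

We call $\Gamma$ the \emph{sum} of $\Gamma_1,\dots,\Gamma_g$. In the sum, Duplicator may break a constraint of $\Gamma_i$. She pays by sending the value $1$ down a tree of height $h$, to the root of a copy of $\Gamma_{i+1}$. All trees draw their leaves from one pool of copies, whose size bound does not grow with $i$. Two trees share at most two leaves, and this is too little overlap to save Spoiler even one query.

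\begin{corollary}\label{cor:timer}
For each $t\geq0$, one can construct in time polynomial in $t$ a circuit $\Lambda_t$ of arity at most $5$ with $\depth(\Lambda_t)=t$.
\end{corollary}

\section{Parity systems with deadlines}

We use the circuits $\Lambda_t$ as \emph{timers}. Suppose that a constraint contains the roots of some timers, and Spoiler queries it late. Duplicator can then put the parity error into a timer that he has no time to finish. This forces him to follow the rules of the following game.

\paragraph{Key games}
A \emph{key game} with $q\geq1$ rounds has \emph{positions} on levels $0,\dots,q$ and \emph{keys} on levels $1,\dots,q-1$. Level $0$ contains only the start position.
\begin{itemize}
\item Each position on level $t-1<q$ has at least one \emph{move}. A move is a set of at most two positions or keys on level $t$, at least one of which is a position. Every key, and every position other than the start, occurs in a move.
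\item Each position on level $q$ has at least one \emph{demand}, which is a set of one or two keys.
\end{itemize}
In each round, Spoiler chooses a move of the current position and collects its key, if it has one. Duplicator then chooses the next position from that move. Spoiler wins if he has collected all keys of some demand of the final position.

\begin{example}\label{ex:qbf}
Let $\Phi=Q_1x_1\cdots Q_mx_m\bigwedge_j c_j$ be a quantified Boolean formula with nonempty clauses. By repeating clauses, assume that there are $2^\ell$ of them, with $\ell\geq1$. Put a position $z_i$ on level $2i$ for $0\leq i\leq m$. For each literal $\lambda\in\{x_i,\neg x_i\}$, put a position $u_\lambda$ on level $2i-1$ and a key $\kappa_\lambda$ on level $2i$.

If $Q_i=\exists$, then $z_{i-1}$ has the moves $\{u_{x_i}\}$ and $\{u_{\neg x_i}\}$. If $Q_i=\forall$, it has the single move $\{u_{x_i},u_{\neg x_i}\}$. The only move of $u_\lambda$ is $\{z_i,\kappa_\lambda\}$. Below $z_m$ lies a complete binary tree of height $\ell$, in which the only move of an inner position is the set of its children. The leaves are the clauses, and $c_j$ has the demands $\{\kappa_\lambda\}$ for $\lambda\in c_j$.

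Spoiler collects exactly the keys of the chosen literals, and Duplicator then chooses a clause. So Spoiler wins if and only if $\Phi$ is true.
\end{example}

\begin{theorem}\label{thm:key}
From a key game with $q$ rounds one can construct in polynomial time a system $\Gamma$ of arity at most $6$ such that Spoiler wins the key game if and only if $\depth(\Gamma)\leq q$. In that case he can win the query game in $q$ rounds with a first query that contains the root.
\end{theorem}

\section{The complexity of Hierarchical Ego GNNs}

We now turn systems into graphs on which one individualization corresponds to one query.

\paragraph{Parity graphs}
Let $\Gamma$ have arity at most $8$ and at least two variables. Its \emph{equations} are its constraints together with an additional \emph{root equation} $e_0$, which contains only the root. Split each variable into two \emph{shares}, whose sum represents its value. For a map $b$ from equations to $\mathbb F_2$, the graph $X(\Gamma,b)$ has the following parts.
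\begin{itemize}
\item For each equation $e$ and each share $s$ of a variable of $e$, there are two \emph{bit nodes} $(e,s,0)$ and $(e,s,1)$. Order the equations in which $s$ occurs, and join $(e,s,c)$ to $(e',s,c)$ whenever $e$ and $e'$ are consecutive.
\item For each assignment $\alpha$ to the shares of $e$ with total sum $b(e)$, there is an \emph{equation node} $(e,\alpha)$. It is adjacent to the bit nodes $(e,s,\alpha(s))$.
\item Bit nodes and equation nodes form the \emph{core}. Their \emph{colors} are $(e,s)$ and $e$, respectively. Number the colors $1,2,\dots$, and attach to each core node of color $i$ three pendant paths with $i$ nodes each, called its \emph{tails}.
\end{itemize}
The tails encode the colors, so the graph needs no features. It has polynomial size, and its degree is bounded by an absolute constant. It is also connected. Indeed, the nodes of an equation with at least two variables induce a connected subgraph, and these equations cover and connect all variables.

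Let $G_\Gamma=X(\Gamma,0)$. Let $H_\Gamma=X(\Gamma,b)$, where $b$ is $1$ at $e_0$ and $0$ elsewhere. Their distinguished nodes are $v=(e_0,(0,0))$ and $v'=(e_0,(1,0))$.

\begin{theorem}\label{thm:transfer}~
\begin{enumerate}
\item If $d<\depth(\Gamma)$, then $(G_\Gamma,v)\equiv_d(H_\Gamma,v')$ and $G_\Gamma\equiv_d H_\Gamma$. Moreover, the two graphs satisfy the same $\mathsf C$-sentences of rank $d$.
\item Suppose that Spoiler wins in $t\geq1$ rounds with a first query that contains the root. Then $(G_\Gamma,v)\not\equiv_t(H_\Gamma,v')$ and $G_\Gamma\not\equiv_tH_\Gamma$. Moreover, an FO-sentence of rank $t+O(\log n)$ separates the two graphs, where $n$ is their number of nodes.
\end{enumerate}
\end{theorem}

The shares are what keeps message passing from replacing queries. A walk from one equation to another carries a single share, and this says nothing about the value of the variable.

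Our main result combines the three constructions. We sum many copies of the system of a formula to widen the gap. We then put a long timer in front, so that all graphs other than $H_\Gamma$ are comparatively easy to separate from $G_\Gamma$.

\begin{theorem}\label{thm:main}
There are constants $\varepsilon>0$ and $\Delta$, and a polynomial-time algorithm with the following behavior. Given a quantified Boolean formula $\Phi$, it outputs a number $d$ and pointed graphs $(G,v)$ and $(H,v')$. The graphs $G$ and $H$ are connected and non-isomorphic. They have the same number $n$ of nodes, degree at most $\Delta$, and no features. Furthermore:
\begin{enumerate}
\item If $\Phi$ is true, an FO-sentence of rank at most $d$ defines $G$ up to isomorphism.
\item If $\Phi$ is false and $d'\leq d+n^\varepsilon$, then $(G,v)\equiv_{d'}(H,v')$ and $G\equiv_{d'}H$, and the graphs satisfy the same $\mathsf C$-sentences of rank $d'$.
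\item In both cases, a $\mathsf C^3$-sentence defines $G$ up to isomorphism.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:main}
\textsc{Separation}, \textsc{Node Separation} and \textsc{Identification} are PSPACE-complete. In each case it is PSPACE-hard to approximate the least sufficient depth within an additive term $n^{\varepsilon}$, for some fixed $\varepsilon>0$.
\end{corollary}

The depths in Theorem~\ref{thm:main} are polynomial in $n$. Since Theorem~\ref{thm:transfer} is exact, it also gives a lower bound for small depths.

\begin{theorem}\label{thm:eth}
\textsc{Separation} and \textsc{Node Separation} are W[1]-hard with parameter $d$, even on connected graphs of bounded degree. Under the Exponential Time Hypothesis, neither is solvable in time $f(d)\,n^{o(d)}$ for any computable $f$.
\end{theorem}

\section{Comparison with other models}

\subsection{Relationship with counting logic and homomorphism counts}

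Item 1 of Theorem~\ref{thm:main} is stated for FO, and item 2 includes $\mathsf C$. The theorem therefore applies to both logics. Grohe~\cite{grohe20} proved that two graphs satisfy the same $\mathsf C$-sentences of rank $d$ if and only if they admit equally many homomorphisms from every graph of tree-depth at most $d$. Together with Proposition~\ref{prop:member}, this gives:

\begin{corollary}\label{cor:logic}
With $d$ part of the input, each of the following questions is PSPACE-complete, even for connected graphs of bounded degree.
\begin{enumerate}
\item Do $G$ and $H$ satisfy the same $\mathsf C$-sentences of rank $d$?
\item Does $\hom(F,G)=\hom(F,H)$ hold for all graphs $F$ of tree-depth at most $d$?
\item Is $G$ defined up to isomorphism by a $\mathsf C$-sentence of rank at most $d$?
\item Is $G$ defined up to isomorphism by an FO-sentence of rank at most $d$?
\end{enumerate}
\end{corollary}

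\subsection{Relationship with higher-order GNNs}

Equivalence for the WL hierarchy is EXPTIME-complete when the dimension is part of the input~\cite{oai-equiv}. Unless $\mathrm{PSPACE}=\mathrm{EXPTIME}$, the difference in memory between the two hierarchies is thus a property of their equivalence relations. Corollary~\ref{cor:main} shows that the saving goes no further than PSPACE. By item 3 of Theorem~\ref{thm:main}, the hardness does not come from difficult instances of graph isomorphism: $2$-WL identifies the graph $G$ in polynomial time.

\subsection{Relationship with pruned and subgraph-restricted models}

Consider any procedure that compares two graphs at a given depth $d$. Suppose that it separates them whenever HE-GNNs of depth $d$ do, and only when HE-GNNs of depth $\lfloor d+n^\varepsilon\rfloor$ do. By Theorem~\ref{thm:main}, it decides quantified Boolean formulas. This applies regardless of how it selects cells, detects automorphisms or reuses results. Restricting the radius does not reduce the worst-case complexity either.

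\begin{corollary}\label{cor:radius}
For each fixed $r\geq2$, separation and node separation by HES-GNNs of radius $r$ and a given depth are PSPACE-complete.
\end{corollary}

\section{Limitations and directions for further research}

\textbf{Scope} Our lower bounds concern the worst case and the full separating power of a level. A fixed network is still evaluated in polynomial time. We also do not exclude faster models that separate much more than a given level. Canonical forms, for instance, can be computed in quasipolynomial time~\cite{babai}.

\medskip\noindent
\textbf{Approximation} The gap in Theorem~\ref{thm:main} is additive. We do not know whether approximating the required depth within a constant factor is PSPACE-hard.

\medskip\noindent
\textbf{Other base networks} Since $2$-WL separates our graphs, the reduction does not cover individualization nested over higher-order GNNs. It also leaves open the case of HES-GNNs of radius $1$.

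\begin{thebibliography}{99}\small
\bibitem{arvind} V.~Arvind, F.~Fuhlbr\"uck, J.~K\"obler, S.~Kuhnert, G.~Rattan. The parameterized complexity of fixing number and vertex individualization in graphs. MFCS 2016.
\bibitem{babai} L.~Babai. Canonical form for graphs in quasipolynomial time. STOC 2019.
\bibitem{barcelo} P.~Barcel\'o, E.~Kostylev, M.~Monet, J.~P\'erez, J.~Reutter, J.~P.~Silva. The logical expressiveness of graph neural networks. ICLR 2020.
\bibitem{bsn} E.~Ben-Sasson, J.~Nordstr\"om. Understanding space in proof complexity: separations and trade-offs via substitutions. arXiv:1008.1789.
\bibitem{bn} C.~Berkholz, J.~Nordstr\"om. Near-optimal lower bounds on quantifier depth and Weisfeiler-Leman refinement steps. LICS 2016.
\bibitem{cfi} J.~Cai, M.~F\"urer, N.~Immerman. An optimal lower bound on the number of variables for graph identification. \emph{Combinatorica} 12, 1992.
\bibitem{chan} S.~M.~Chan. Just a pebble game. CCC 2013.
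\bibitem{clnv} S.~M.~Chan, M.~Lauria, J.~Nordstr\"om, M.~Vinyals. Hardness of approximation in PSPACE and separation results for pebble games. FOCS 2015.
\bibitem{chen} J.~Chen, X.~Huang, I.~Kanj, G.~Xia. Strong computational lower bounds via parameterized complexity. \emph{J. Comput. Syst. Sci.} 72, 2006.
\bibitem{glt} J.~Gilbert, T.~Lengauer, R.~Tarjan. The pebbling problem is complete in polynomial space. \emph{SIAM J. Comput.} 9, 1980.
\bibitem{grohe99} M.~Grohe. Equivalence in finite-variable logics is complete for polynomial time. \emph{Combinatorica} 19, 1999.
\bibitem{grohe20} M.~Grohe. Counting bounded tree depth homomorphisms. LICS 2020.
\bibitem{gln} M.~Grohe, M.~Lichter, D.~Neuen. The iteration number of the Weisfeiler-Leman algorithm. LICS 2023.
\bibitem{lrs} M.~Lichter, S.~Ra{\ss}mann, P.~Schweitzer. Computational complexity of the Weisfeiler-Leman dimension. CSL 2025.
\bibitem{morris} C.~Morris, M.~Ritzert, M.~Fey, W.~Hamilton, J.~E.~Lenssen, G.~Rattan, M.~Grohe. Weisfeiler and Leman go neural: higher-order graph neural networks. AAAI 2019.
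\bibitem{nw} N.~Nisan, A.~Wigderson. Hardness vs randomness. \emph{J. Comput. Syst. Sci.} 49, 1994.
\bibitem{oai-lifts} OpenAI. Parity lifts and bounded-treewidth witnesses for Weisfeiler--Leman equivalence. Preprint, github.com/openai/math, September 2026.
\bibitem{oai-ident} OpenAI. The complexity of identifying a graph by Weisfeiler--Leman refinement. Preprint, github.com/openai/math, September 2026.
\bibitem{oai-equiv} OpenAI. Variable-dimension Weisfeiler--Leman equivalence on general and subcubic graphs. Preprint, github.com/openai/math, September 2026.
\bibitem{pezzoli} E.~Pezzoli. Computational complexity of Ehrenfeucht-Fra\"iss\'e games on finite structures. CSL 1998.
\bibitem{pv} O.~Pikhurko, O.~Verbitsky. Logical complexity of graphs: a survey. \emph{Contemporary Mathematics} 558, 2011.
\bibitem{rss} S.~Ra{\ss}mann, G.~Schindling, P.~Schweitzer. Finite variable counting logics with restricted requantification. arXiv:2411.06944.
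\bibitem{seppelt} T.~Seppelt. An algorithmic meta theorem for homomorphism indistinguishability. MFCS 2024.
\bibitem{source} A.~Soeteman, B.~ten Cate. Logical expressiveness of graph neural networks with hierarchical node individualization. NeurIPS 2025. arXiv:2506.13911.
\bibitem{sm} L.~Stockmeyer, A.~Meyer. Word problems requiring exponential time. STOC 1973.
\bibitem{xu} K.~Xu, W.~Hu, J.~Leskovec, S.~Jegelka. How powerful are graph neural networks? ICLR 2019.
\end{thebibliography}

\appendix

\section{Proofs for section 2}

\begin{proof}[Proof of Proposition~\ref{prop:member}]
We compute $\equiv_d$ on the nodes of two graphs $G$ and $H$ recursively. For $d=0$, run color refinement on their disjoint union. For $d>0$, first color each node $u$ of $G$ by the $\equiv_{d-1}$-class of $(G^u,u)$, and do the same in $H$. Then run color refinement from this coloring.

Suppose that two nodes get the same final color. In any HE-GNN $(\mathcal B,\mathcal C)$ of depth $d$, the input of $\mathcal C$ is constant on the initial color classes. So the two nodes get the same output. Conversely, by Theorem~\ref{thm:source}, each initial class is defined within $G$ and $H$ by a sentence $\down x.\psi$ of $\GML(\down^d)$. The refined classes are defined from these by graded modalities and Boolean operators. So nodes with different final colors are separated.

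The initial coloring is found by polynomially many recursive comparisons, which reuse the same space. The recursion has depth $d$, so the total space is polynomial. We have $G\equiv_dH$ exactly when every final class has equally many nodes in both graphs. For \textsc{Identification}, enumerate all $H$ of the same size as $G$ and test isomorphism by brute force.

For HES-GNNs, restrict $G^u$ to the ball around $u$, and use the corresponding logical characterization~\cite[Theorem 4.1]{source}. For FO and $\mathsf C$, two tuples have the same type of rank $j>0$ exactly when their one-node extensions realize the same set, respectively multiset, of types of rank $j-1$. This is again a recursion of depth $d$ with polynomial space per level.
\end{proof}

\section{Proofs for section 3}

\begin{proof}[Proof of Theorem~\ref{thm:sum}]
Write $d_i=\depth(\Gamma_i)$, $D=\sum_id_i+(g-1)h$ and $L=4^h$. Since $d_i\leq S$, we have $2D\leq L/8$. Choose a prime $p$ with $L\leq p\leq2L$, and note that $S\leq p$.

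\emph{Construction.} The system has $g$ phases, and phase $i$ consists of at most $p^2$ disjoint copies of $\Gamma_i$. Phase $1$ has one copy, whose root is the root of $\Gamma$. Suppose that phase $i<g$ has been built. It has at most $p^2S\leq p^3$ constraints, so we can assign to its constraints $C$ distinct polynomials $f_C$ over $\mathbb F_p$ of degree at most $2$.

For each $C$, take a complete $4$-ary tree $T_C$ of height $h$. Its inner nodes are new variables, and each of them forms a constraint with its four children. Add the top node of $T_C$ to $C$. We call the other variables of $C$ \emph{original}. For $0\leq j<L$, give the $j$-th leaf of $T_C$ the name $(j,f_C(j))\in\mathbb F_p^2$. For each name that occurs, phase $i+1$ has one copy of $\Gamma_{i+1}$, and all leaves with that name are identified with its root. Each tree has $L$ distinct leaves, and two trees share at most two leaves.

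The bounds on time and arity follow, and the system is connected. Order the variables phase by phase, with the inner nodes of the trees placed top-down between the phases. The old definitions remain definitions, and each tree constraint defines its inner node. This proves the structural claims.

\emph{Upper bound.} Suppose that a copy in phase $i$ has value $1$ at its root and no other assigned variable. Spoiler plays his optimal strategy there, ignoring the added variables. Within $d_i$ rounds, the original variables of some constraint $C$ are all assigned and have sum $1$. If $i=g$, he has won. Otherwise he queries the top constraint of $T_C$. The top node must have value $1$, or $C$ is violated. He follows the value $1$ downwards. After $h$ queries in $T_C$ he has either won or reached the same situation in phase $i+1$. Hence $\depth(\Gamma)\leq D$.

\emph{Duplicator's data.} For the lower bound, consider a play of at most $D$ rounds. Duplicator \emph{fixes} values, sometimes before they are asked for, and always answers with the fixed values. A query \emph{concerns} a constraint $C$ of a copy if it is $C$ or a constraint of $T_C$. Such a query \emph{touches} that copy and \emph{opens} $T_C$, if this tree exists.

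She declares some copies, and their roots, to be \emph{lit}. Initially only the copy in phase $1$ is lit. She also declares some open trees to be \emph{pending}. A pending tree has a nonempty set $K$ of \emph{candidate} leaves. A candidate is not lit, it lies in no other open tree, and its copy is untouched. Between rounds we will have $|K|\geq4$. She maintains the following invariant.
\begin{quote}
(I) Choose any one candidate from each pending tree. Give value $1$ to the chosen and the lit roots, and value $0$ to all other roots of copies. Give each inner node of an open tree the sum of the leaves below it. The result agrees with all fixed values of roots and tree nodes.
\end{quote}

\emph{Duplicator's strategy.} She handles a query that concerns $C$, in a copy $P$ of phase $i$, in five steps.
\begin{enumerate}
\item She removes the root of $P$ from the candidate set containing it, if there is one. She fixes this root to $1$ if it is lit, and to $0$ otherwise.

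\item She fixes the original variables of $C$. If $P$ is not lit, she uses only zeros. If $P$ is lit, she follows an optimal strategy for $\Gamma_i$ during the first $d_i-1$ queries that touch $P$. At the $d_i$-th query she makes the original sum of $C$ equal to $0$. This is possible because no constraint of $\Gamma_i$ is violated yet. After $d_i$ queries she uses arbitrary values.

\item Suppose that $T_C$ is opened in this round. She fixes its top node to the sum of the original variables of $C$, and removes its leaves from all candidate sets. If the number of its lit leaves has the wrong parity for the top node, then $T_C$ becomes pending. Its candidates are those leaves that lie in no other open tree and whose copies are untouched. These leaves are neither fixed nor lit. Each earlier round excludes at most two leaves, so
\[
|K|\geq L-2D\geq 7L/8 .
\]

\item Suppose that the query is the constraint of an inner node $w$ of $T_C$. If $T_C$ is pending, let $u$ be the lowest common ancestor of $K$. She shrinks $K$ as follows.
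\begin{itemize}
\item If $w$ is neither $u$ nor below $u$, she keeps $K$.
\item If $w$ is strictly below $u$, and at least half of $K$ is not below $w$, she keeps the candidates that are not below $w$.
\item In all other cases she keeps the candidates in the subtree of one child of $w$, choosing a child with the most candidates.
\end{itemize}
Now all choices in (I) give the same values to $w$ and its children. She fixes those values.

\item In each pending tree with $|K|\leq3$, she lights one candidate. That tree stops being pending.
\end{enumerate}
Each step preserves (I). In one round a candidate set shrinks at most once: by one element in step 1, by at most two elements in step 3, or as described in step 4. In particular it never becomes empty. A copy is untouched when it is lit. After step 5, every root that is fixed to $1$ is lit.

\emph{A pending tree lasts at least $h$ rounds.} For a candidate set $K$, let $\ell(K)$ be the number of leaves in the subtree of its lowest common ancestor. Put
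\[
\pi(K)=|K|^2/\ell(K)\leq|K| .
\]
Every shrinking has one of three forms.
\begin{itemize}
\item At least half of $K$ is kept. This includes the removal of at most two elements, since $|K|\geq4$.
\item We have $w=u$. At least $1/4$ of $K$ is kept, and $\ell(K)$ drops by a factor of at least $4$.
\item The node $w$ is strictly below $u$, and a child of $w$ is chosen. At least $1/8$ of $K$ is kept, and $\ell(K)$ drops by a factor of at least $16$.
\end{itemize}
In each case $\pi(K)$ drops by a factor of at most $4$. Initially $\pi(K)\geq\frac{49}{64}4^h$. During the first $h-1$ rounds, counting the round in which the tree is opened, we therefore have $|K|\geq49/16>3$. So the tree lights a leaf no earlier than the end of its $h$-th round.

\emph{Timing.} Put $t_i=\sum_{j<i}(d_j+h)$. We claim that no copy of phase $i$ is lit before the end of round $t_i$. This is trivial for $i=1$. Assume it for $i$. By step 2, no tree attached to phase $i$ is opened with top value $1$ before round $t_i+d_i+1$. The first such tree to become pending has no lit leaves, so its top value is $1$. Hence none of these trees is pending before round $t_i+d_i+1$. It follows that none lights a leaf before the end of round $t_i+d_i+h=t_{i+1}$.

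Finally, tree constraints are never violated: open trees satisfy (I), and the inner nodes of the other trees are not fixed. A constraint $C$ in a phase $i<g$ is never violated, because its added variable is fixed only in step 3, and then with the correct value. In phase $g$, a violation requires a lit copy that has received at least $d_g$ queries after being lit. This cannot happen before the end of round $t_g+d_g=D$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:timer}]
Let $h$ be least with $2^h\geq32(t+1)$. Take the sum of $\lfloor t/h\rfloor$ copies of $B_0$ followed by $B_{t\bmod h}$. Here $g\leq t+1$, and we may take $S=2^h$. Thus $16g(S+h)\leq32(t+1)2^h\leq4^h$, and Theorem~\ref{thm:sum} applies. By Example~\ref{ex:tree}, the depth is $h\lfloor t/h\rfloor+(t\bmod h)=t$.
\end{proof}

\section{Proofs for section 4}

\begin{proof}[Proof of Theorem~\ref{thm:key}]
\emph{Construction.} The positions and keys are variables, and the start position is the root. There are two kinds of \emph{timed} constraints:
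\begin{itemize}
\item $\{z\}\cup\mu$, with time $t$, for each move $\mu$ of a position $z$ on level $t-1$;
\item $\{\kappa\}$, with time $t$, for each key $\kappa$ on level $t-1$.
\end{itemize}
To each constraint of time $t$ we add the roots of three private copies of the timer $\Lambda_{q-t}$. For each demand $\delta$ of a position $z$, we also include the \emph{demand constraint} $\{z\}\cup\delta$, without timers.

Order the positions by level, then the keys, then the variables of the timers. A position is defined by the constraint of one of its moves or demands, and a key by its timed constraint. The timers keep their definitions. The system is connected and has arity at most $6$.

\emph{If Spoiler wins the key game.} Before round $t$ he has a position $z$ on level $t-1$ with value $1$, and all collected keys have value $0$. He queries the constraint of the move prescribed by his winning strategy. Unless Duplicator loses at once, another variable of this constraint gets value $1$.
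\begin{itemize}
\item If a timer root gets value $1$, he wins in that timer within $q-t$ more rounds.
\item Otherwise, if a key gets value $1$, he queries its constraint in round $t+1$. A timer root of that constraint must get value $1$, and he wins within $q-t-1$ more rounds.
\item Otherwise a position gets value $1$. He treats it as Duplicator's choice in the key game.
\end{itemize}
If the last case occurs $q$ times, he has collected some demand of the final position. Its demand constraint is violated. So he wins within $q$ rounds, and his first query contains the root.

\emph{If Duplicator wins the key game.} Call a round \emph{regular} if all earlier rounds are regular and Spoiler queries the constraint of a move of the current position. In a regular round, Duplicator gives value $1$ to the position prescribed by her winning strategy. She gives value $0$ to the other new variables.

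Regular rounds violate nothing. Queried constraints are satisfied, and the other timed constraints have unassigned timer roots. All assigned keys and timer variables are $0$. Each demand of the final position contains a key that was not collected and is thus unassigned. The remaining demand constraints contain no value $1$.

Suppose that round $t\leq q$ is the first irregular round. Let $\alpha$ give value $1$ to the positions visited so far, which lie on levels $0,\dots,t-1$. Let it give value $0$ to all other positions and to all keys. This extends Duplicator's answers on positions and keys, and it satisfies all demand constraints. From now on she answers according to $\alpha$.

Call a timed constraint \emph{odd} if its positions and keys have sum $1$ under $\alpha$. No odd constraint was queried before round $t$. Every odd constraint has time at most $t$, and those of time exactly $t$ are the moves of the current position. For each odd constraint, Duplicator will select one timer, give its root value $1$, and play optimally in it. She answers $0$ in all other timers. She selects the timers as follows.
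\begin{itemize}
\item Suppose that the query of round $t$ is an odd constraint. Its time is at most $t-1$, since the round is irregular. She selects any of its timers. This timer has depth at least $q-t+1$, and receives at most $q-t$ queries by the end of round $q$.
\item For every other odd constraint, she waits until she sees the query of round $t+1$. She then selects a timer that contains neither the query of round $t$ nor that of round $t+1$. This timer has depth at least $q-t$, and receives at most $q-t-1$ queries. If $t=q$, no selection is needed, because the constraint still has an unassigned timer root at the end.
\end{itemize}
Every selected timer receives fewer queries than its depth, and every fully assigned timed constraint is satisfied. So she survives $q$ rounds.
\end{proof}

\section{Proofs for sections 5 and 6}

\subsection*{Indistinguishability}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}, item 1]
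Write $G=G_\Gamma$ and $H=H_\Gamma=X(\Gamma,b)$. We prove the result for hybrid logic extended by a global modality $\blacklozenge^{\geq k}\phi$, which says that at least $k$ nodes of the graph satisfy $\phi$. This covers $\mathsf C$ of rank $d$: translate $\exists^{\geq k}x$ as $\blacklozenge^{\geq k}\down x$, equality as $\blacklozenge^{\geq1}(x\wedge y)$, and adjacency as $\blacklozenge^{\geq1}(x\wedge\Diamond^{\geq1}y)$.

Each node has a \emph{kind} and a \emph{vector}, which together determine it. The kind of a core node is its color. The vector of $(e,\alpha)$ is $\alpha$, and the vector of $(e,s,c)$ is $s\mapsto c$. A tail node has the vector of its core node. Its kind records the color of that node, the index of the tail, and its place on the tail. The \emph{difference} of nodes $u\in G$ and $u'\in H$ of the same kind is the sum of their vectors.

A \emph{state} $\beta$ assigns values to both shares of some variables, including the root, whose shares have sum $1$. It induces a partial assignment in the query game. The state is \emph{$j$-safe} if nothing is violated and Duplicator can survive $j$ more rounds from there. Let $\beta$ be $j$-safe, and let $(u,u')$ be a pair of the same kind with difference $\gamma$.
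\begin{itemize}
\item The pair is \emph{anchored} if $\gamma\subseteq\beta$.
\item The pair is \emph{good} if $\gamma$ is compatible with $\beta$ and, when $j\geq1$, some $(j-1)$-safe state contains $\beta\cup\gamma$.
\end{itemize}
Anchored pairs are good. So is any pair whose difference is a restriction of the difference of a good pair. We use the following observation.
\begin{quote}
$(*)$ Let $e$ be an equation, and let $\delta$ assign a value to at most one of its shares, compatibly with $\beta$. There is an assignment $\gamma\supseteq\delta$ to the shares of $e$ that has sum $b(e)$ and is compatible with $\beta$. If $j\geq1$, it can be chosen so that $\beta\cup\gamma$ is $(j-1)$-safe.
\end{quote}
For $e=e_0$, restrict $\beta$. Otherwise, first choose values for the unassigned variables of $e$. If $j\geq1$, use Duplicator's answer to the query $e$. If $j=0$, use any values that satisfy $e$, which exist because $e$ is not violated. Then split each new value into two shares. Since $\delta$ prescribes at most one share, the split can respect it. This proves $(*)$.

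Adding $\gamma$ maps the equation nodes of $e$ in $G$ bijectively to those in $H$, and all resulting pairs are good. The same holds for the bit nodes of $e$ and for the tails. Doing this for every $e$ gives a bijection $f$ from $V(G)$ to $V(H)$ that consists of good pairs.

The neighborhoods of a good pair $(u,u')$ can also be matched by good pairs. If $u$ is a bit node $(e,s,c)$, match the adjacent equation nodes by $(*)$, taking $\delta$ to be the difference of $(u,u')$. In all other cases, $u$ and $u'$ have exactly one neighbor of the relevant kind. The difference of these neighbors is a restriction of the difference of $(u,u')$.

We now prove the following by induction on $\phi$. If $\beta$ is $j$-safe, the binders in $\phi$ are nested at most $j$ deep, and the free variables of $\phi$ name anchored pairs, then $\phi$ has the same truth value at both nodes of any good pair.

For a variable $x$, a good pair of the same kind as the pair named $x$ has the same difference as that pair. So its first node is named $x$ if and only if its second node is. Features and Boolean operators are immediate. The two modalities follow from the bijections above. For $\down x.\psi$ we have $j\geq1$. Take a $(j-1)$-safe state that contains $\beta$ and the difference of the current pair. With respect to this state, the current pair and all named pairs are anchored, so the induction hypothesis applies to $\psi$.

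The state that assigns $(1,0)$ to the shares of the root is $d$-safe. For this state $(v,v')$ is anchored, and $f$ matches all nodes by good pairs. Theorem~\ref{thm:source} now gives both equivalences.
\end{proof}

\subsection*{Definability}

In $X(\Gamma,b)$, the core nodes are the nodes of degree at least $3$. The color of a core node is read off by walking along a tail. Let $\col_e(y)$ say that $y$ is an equation node of $e$. For equation nodes of given colors, let $\agree(x,y)$ say that their assignments agree on all common shares. Agreement on $s$ holds exactly when the two nodes are joined by a walk through bit nodes of $s$, with a prescribed sequence of colors.

These properties are expressible in three ways. Halving walks repeatedly gives FO-formulas of rank $O(\log n)$. Following walks step by step gives $\mathsf C^3$-formulas. It also gives hybrid formulas without binders, evaluated at $y$.

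A \emph{pattern formula} has the form
\[
\exists y\Big(\col_e(y)\wedge\bigwedge_{x\in Z}\agree(x,y)\wedge\bigwedge_i\psi_i\Big),
\]
where $Z$ is a set of variables and the $\psi_i$ are pattern formulas. Both conjunctions may be empty. Its \emph{height} is the nesting depth of the displayed quantifiers. Every pattern sentence is true in $G_\Gamma$, as witnessed by the nodes $(e,0)$.

Over the graphs $X(\Gamma,b)$, a pattern sentence of height $t+1$ is expressible in FO with rank $t+O(\log n)$. It is also expressible in $\GML(\down^t)$. For this, replace $\exists y$ by $\Diamond_{\leq n}\down y$, and omit the binder when there are no $\psi_i$.

\begin{proof}[Proof of Theorem~\ref{thm:transfer}, item 2]
Turn Spoiler's strategy tree into a pattern sentence. At a tree node where he queries $e$, ask for an equation node of $e$ that agrees with all earlier witnesses, and take the conjunction of the formulas of all children. At a leaf, ask in the same way for a node of the violated constraint. Directly below the first quantifier, also ask for a node of $e_0$ that agrees with the first witness. The height is at most $t+1$.

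Suppose that this sentence holds in $H_\Gamma$. The first witness gives the root value $1$, and successive witnesses determine consistent answers to Spoiler's queries. Follow the corresponding branch to a leaf. The last witness then satisfies a constraint that these answers violate, which is impossible. So the sentence is true in $G_\Gamma$ and false in $H_\Gamma$. Its hybrid form holds at all nodes of $G_\Gamma$ and at no node of $H_\Gamma$.
\end{proof}

\begin{lemma}\label{lem:define}
Let $\Gamma$ have arity at most $8$ and at least two variables.
\begin{enumerate}
\item There is a sentence $\theta$ whose models are, up to isomorphism, the graphs $X(\Gamma,b)$. It is expressible in FO with rank $O(\log n)$, and in $\mathsf C^3$.
\item Every $X(\Gamma,b)$ is isomorphic to some $X(\Gamma,b')$ in which $b'$ vanishes on all definitions.
\item For each equation $e$ there is a pattern sentence $\chi_e$, expressible in $\mathsf C^3$, that fails in $X(\Gamma,b)$ whenever $b$ vanishes on all definitions and $b(e)=1$. Its height is at most one more than the number of variables reachable from $e$ through definitions.
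\end{enumerate}
\end{lemma}

\begin{proof}
1. The sentence $\theta$ states the following.
\begin{itemize}
\item Every node is a core node or lies on a tail. Every core node has exactly three tails, and their common length is one of the colors.
\item Each color class has the same size as in $G_\Gamma$. Core edges occur only between classes that are joined in $G_\Gamma$.
\item Consecutive bit classes of a share are joined by a perfect matching.
\item A node of color $e$ has exactly one neighbor in each class $(e,s)$. Two distinct nodes of color $e$ differ in a positive even number of these neighbors.
\end{itemize}
The color classes and the arity have bounded size, so rank $O(\log n)$ suffices. With counting, three variables suffice. In a model of $\theta$, the bit nodes of each share form two paths, which we name $0$ and $1$. The nodes of color $e$ then represent $2^{2|e|-1}$ distinct assignments of the same parity. These are all the assignments of that parity, which we call $b(e)$.

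2. Flipping one share of a variable $z$ throughout the graph is an isomorphism. It changes $b$ exactly on the equations that contain $z$. Process the variables from last to first, and flip $z$ if its definition currently has value $1$. This does not affect the definitions of later variables.

3. For a variable $z$ with definition $C_z$, define by backward induction
\[
\psi_z(x)=\exists y\Big(\col_{C_z}(y)\wedge\agree(x,y)\wedge\bigwedge_{w\in C_z\setminus\{z\}}\psi_w(y)\Big),
\]
where $x$ is a node of an equation that contains $z$. Suppose that $b$ vanishes on all definitions. By the same induction, $\psi_z(x)$ implies that $x$ gives $z$ the value $0$. Hence
\[
\chi_e=\exists x\Big(\col_e(x)\wedge\bigwedge_{z\in e}\psi_z(x)\Big)
\]
fails when $b(e)=1$. The displayed quantifiers can alternate between two variable names, so the sentence is expressible in $\mathsf C^3$. Nested formulas $\psi_z$ follow a strictly increasing sequence of variables, which gives the bound on the height.
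\end{proof}

\subsection*{The reductions}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Bring $\Phi$ into the form of Example~\ref{ex:qbf}, and apply Theorem~\ref{thm:key}. This gives a number $q$ and a system $\Gamma_0$ with $S$ constraints, such that $\depth(\Gamma_0)\leq q$ if and only if $\Phi$ is true. Let $g$ be the maximum of $S$ and a sufficiently large absolute constant.

Let $\Gamma_1$ be the sum of $g$ copies of $\Gamma_0$, formed with the least admissible height $h$. Let $R$ be its number of variables. Let $\Gamma$ be the sum of $\Lambda_R$ and $\Gamma_1$, in this order, formed with the least admissible height $h'$. Its arity is at most $8$. Put
\[
D_0=R+h'+gq+(g-1)h .
\]
By Theorem~\ref{thm:sum}, we have $\depth(\Gamma)\leq D_0$ if $\Phi$ is true, and $\depth(\Gamma)\geq D_0+g$ if $\Phi$ is false.

Output $(G_\Gamma,v)$, $(H_\Gamma,v')$ and $d=D_0+c\lceil\log_2 n\rceil$, where $c$ is a sufficiently large absolute constant. Each step takes polynomial time, and $n\leq g^{c'}$ for an absolute constant $c'$. The graphs are not isomorphic, since $\chi_{e_0}$ separates them.

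\emph{Item 1.} Since $\Lambda_R$ is a circuit, each extra constraint $e$ of $\Gamma$ lies in a copy of $\Gamma_1$. That copy contains the definitions of its $R$ variables, so $\chi_e$ has height at most $R+1$. By Lemma~\ref{lem:define}, a model of $\theta$ and all these $\chi_e$ is isomorphic to some $X(\Gamma,b)$ in which $b$ vanishes on every constraint. It is therefore isomorphic to $G_\Gamma$ or to $H_\Gamma$.

If $\Phi$ is true, Spoiler wins within $D_0+1$ rounds when he starts by querying the definition of the root. By Theorem~\ref{thm:transfer}, some sentence of rank $D_0+O(\log n)$ is true in $G_\Gamma$ and false in $H_\Gamma$. The conjunction of all these sentences defines $G_\Gamma$. Since $R\leq D_0$, its rank is at most $d$.

\emph{Item 2.} Put $\varepsilon=1/(2c')$. For $g$ large enough,
\[
d+n^\varepsilon\leq D_0+c\lceil c'\log_2g\rceil+\sqrt g<D_0+g .
\]
If $\Phi$ is false, item 1 of Theorem~\ref{thm:transfer} therefore applies to every $d'\leq d+n^\varepsilon$.

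\emph{Item 3.} Take the conjunction of $\theta$ with $\chi_e$ for all equations $e$, including $e_0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Membership is Proposition~\ref{prop:member}. Truth of quantified Boolean formulas is PSPACE-complete~\cite{sm}, and we apply Theorem~\ref{thm:main}.

If $\Phi$ is true, take the local translation of the sentence that defines $G$. It holds at every node of $G$. It holds at no node of a non-isomorphic graph with $n$ nodes, since such a graph has no component isomorphic to $G$. Graphs of other sizes are separated by the sizes of the output multisets. By Theorem~\ref{thm:source}, depth $d$ identifies $G$ and separates $(G,v)$ from $(H,v')$.

If $\Phi$ is false, no depth up to $d+n^\varepsilon$ separates the graphs or the pointed graphs. As $G\not\cong H$, no such depth identifies $G$. Decreasing $\varepsilon$ gives the statement about approximation.
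\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eth}]
We reduce from $k$-\textsc{Clique}. This problem is W[1]-hard, and under the Exponential Time Hypothesis it has no algorithm with running time $f(k)\,n^{o(k)}$~\cite{chen}. Let $k\geq2$, and let $F$ be a graph with at least one edge.

Build a key game with positions $z_0,\dots,z_k$, where $z_{i-1}$ has a move $\{z_i,\kappa_{i,a}\}$ for each node $a$ of $F$. Below $z_k$, put a complete binary tree of height $\lceil2\log_2k\rceil$, as in Example~\ref{ex:qbf}. Label its leaves with pairs $i<j$, using every pair at least once. A leaf labeled $(i,j)$ has the demands $\{\kappa_{i,a},\kappa_{j,a'}\}$ for all adjacent $a,a'$. Spoiler wins if and only if $F$ has a clique of size $k$.

The game has $q=O(k)$ rounds. Let $\Gamma$ be its system. By Theorems~\ref{thm:key} and~\ref{thm:transfer}, $F$ has such a clique if and only if depth $q$ separates $G_\Gamma$ from $H_\Gamma$. The same holds for the pointed graphs. The reduction takes polynomial time.
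\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:radius}]
Add a node adjacent to all other nodes to each graph of Theorem~\ref{thm:main}. Every ball of radius $r\geq2$ is now the whole graph, so HES-GNNs behave exactly like HE-GNNs.

Suppose that $\Phi$ is true. The new node is the only one that satisfies $\Diamond^{\geq n}\top$. We can therefore exclude it from the quantifiers in the local translation, without further binders. So depth $d$ still separates the graphs and the pointed graphs.

Suppose that $\Phi$ is false. In the proof of item 1 of Theorem~\ref{thm:transfer}, give the new nodes their own kind and the empty vector. They form an anchored pair, and their neighborhoods are matched by $f$. Add this pair to all other bijections in that proof. The induction is unchanged, so depth $d$ separates neither the graphs nor the pointed graphs. Membership in PSPACE is Proposition~\ref{prop:member}.
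\end{proof}

\end{document}
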